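# A sharp threshold for black-box minimization of Lipschitz convex functions of hidden additive features, with applications to sensor placement

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the accuracy that black-box optimization can guarantee on a class of problems that includes E-optimal sensor placement. Each of $d$ variables takes one of $N\le d$ values and contributes an unknown vector from a set of diameter at most one in Euclidean space $\mathbf R^p$. The objective is an unknown convex 1-Lipschitz function of the sum. A learned product proposal reaches expected error $(1+\varepsilon)\sqrt{d(N-1)}$ after $O(\varepsilon^{-2}d^2\log N)$ evaluations. Error $(1-\varepsilon)\sqrt{d(N-1)}$ requires a number of evaluations exponential in $\min(p,d/N)$, whatever the algorithm. For strictly quasi-convex objectives we prove a weaker polynomial-time guarantee for fitting the proposal to the best percentile of the samples, when $d$ is large compared with $N\log d$. Finally, we give a placement problem that learning solves almost optimally in polynomial time, while evolutionary Monte Carlo, from a specified initial distribution, needs superpolynomial time for every temperature ladder.

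**Keywords** Global optimization · Adaptive proposal · Cross-entropy method · Query complexity · Optimal design

## 1 Introduction

A design problem is often posed through a program that scores a candidate and reveals nothing else. Ren, Ding and Liang (2008) approached such problems with adaptive evolutionary Monte Carlo (AEMC). It alternates between a population of tempered Markov chains and a proposal fitted to the best recent samples. They proved that AEMC is ergodic, and found experimentally that learning the proposal speeds up the search. Ergodicity does not explain this finding, since it also holds without learning. Three questions remain. How good a solution does a learned proposal deliver on a polynomial budget? Can any method do better? Would sampling alone do as well?

These questions need a class of objectives, and the sensor placement example of Ren et al. suggests one. Sensors with independent errors contribute additively to an information matrix, and the design criterion is a concave function of that matrix. The program hides the contributions, but the structure is still present.

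Formally, let $\mathcal X=\{0,\dots,N-1\}^d$ with $N\ge2$, and consider

$$\min_{x\in\mathcal X}H(x),\qquad H(x)=F(S(x)),\qquad S(x)=\sum_{i=1}^d\phi_i(x_i). \tag{1}$$

The features $\phi_i(a)$ and the convex function $F$ are unknown. Only values of $H$ on $\mathcal X$ can be observed, and the labels $0,\dots,N-1$ carry no geometry. The function $F$ need not be smooth, and the E-optimality criterion is not. Number partitioning and makespan scheduling also have the form (1).

Write $\nu=d(N-1)$. Normalize the problem so that $F$ is 1-Lipschitz and each feature set has diameter at most one. An arbitrary point then has error at most $d$. Our main result is that, for Euclidean features in $\mathbf R^p$ with $\min(p,d/N)/\log d\to\infty$, the least worst-case expected error attainable with polynomially many evaluations is

$$(1+o(1))\sqrt{\nu}.$$

A simple rule for learning a product proposal attains it, including the constant (Theorems 1 and 2). We also analyze learning from the best percentile (Theorem 3), obtain bounds of matching order for E-optimal placement in a polynomial range of the parameters (Theorem 4), and give an example on which tempered sampling stalls (Theorem 5).

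Our proposals are product distributions, as is each component of the AEMC proposal. We do not analyze the tree-fitting step of AEMC. The guarantees are informative when $d$ is large relative to $N$.

Section 2 reviews earlier work. Section 3 presents the algorithms and the main theorems, Sect. 4 treats sensor placement, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Related work

### 2.1 *Sampling-based* methods

Evolutionary Monte Carlo (EMC; Liang and Wong 2000) adds crossover to parallel tempering. Woodard et al. (2009) give conditions under which parallel tempering mixes slowly. Theorem 5 is a bottleneck argument of the same general kind, for a convex criterion and with crossover allowed. Annealing does have polynomial guarantees for approximately convex functions on a known convex body (Belloni et al. 2015). That setting, like recent work on the value-query complexity of convex optimization (Kerger 2026), allows evaluation at fractional points.

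### 2.2 *Metamodel-based* methods

Product proposals are learned in population-based incremental learning (Baluja 1994) and in the cross-entropy method (Rubinstein 1999). On discrete spaces, the theory consists mainly of asymptotic convergence results (Costa et al. 2007) and running times for particular test functions (Krejca and Witt 2020). Larson et al. (2021) minimize a convex function from its values at integer points by building a secant underestimator. Their method is exact but may enumerate the domain. The pointwise part of our Lemma 1 is a form of their secant inequality.

### 2.3 Methods that know the features

If the features and $F$ are known, one can solve a convex relaxation and round it (Raghavan and Thompson 1987). In the Euclidean case the Shapley–Folkman lemma bounds the loss by $\sqrt p$ (Starr 1969). Bonnans et al. (2023) solve (1) approximately by a stochastic Frank–Wolfe method, which needs the features and the gradient of a smooth $F$. The E-optimal design algorithms of Allen-Zhu et al. (2021), Lau and Zhou (2022) and Brown et al. (2024) likewise use the individual matrices. We know of no earlier polynomial bound with error $o(d)$ for the whole class (1) using only values of $H$.

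## 3 Learning a product proposal

### 3.1 General idea

The features lie in a finite-dimensional normed space. Let $\kappa\ge1$ be such that

$$\mathbf E\Big\|\sum_iZ_i\Big\|\le\kappa\Big(\sum_i\mathbf E\|Z_i\|^2\Big)^{1/2} \tag{2}$$

for all independent centered random vectors $Z_i$. We may take $\kappa=1$ in Euclidean space, and $\kappa=\sqrt{8\log(2p)}$ for symmetric $p\times p$ matrices with the spectral norm (Appendix A). Our assumptions are:

(A$_1$) $\|\phi_i(a)-\phi_i(b)\|\le1$ for all $i,a,b$.

(A$_2$) $F$ is convex and 1-Lipschitz.

Other known bounds reduce to these by scaling. For a product distribution $m=m_1\times\cdots\times m_d$, put $S(m)=\mathbf E_mS$. The value of the convex relaxation is

$$H_{\rm rel}=\min_mF(S(m))\le\min_xH(x).$$

Let $q$ be the current product proposal, with positive entries, and let $m$ be any other product distribution. Define

$$w_i=\frac{m_i(x_i)}{q_i(x_i)},\qquad \ell=\sum_i(w_i-1),\qquad V=\sum_i\Big(\sum_a\frac{m_i(a)}{q_i(a)}-1\Big).$$

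Then $\mathbf E_q[\ell H]$ is the derivative of $\mathbf E_qH$ as the marginals of $q$ move toward those of $m$. Although $\mathbf E_qH$ is not convex in the marginals, this derivative can be controlled. Put

$$Z_i=\phi_i(x_i)+w_i\big(\phi_i(x_i)-\mathbf E_{q_i}\phi_i\big)-\mathbf E_{m_i}\phi_i,\qquad Z=\sum_iZ_i.$$

Let $\mathbf E_i$ denote averaging over coordinate $i$ with law $q_i$, the other coordinates being fixed.

**Lemma 1** *Assume* (A$_1$). *Under $q$ the $Z_i$ are independent and centered, with $\sum_i\mathbf E\|Z_i\|^2\le V$ and $\|Z_i\|\le1/\min_aq_i(a)$. If $u$ is finite and convex and $U=u\circ S$, then at every point of $\mathcal X$,*

$$\sum_iw_i(\mathbf E_iU-U)\ge U-u(S(m)+Z). \tag{3}$$

*In particular, under* (A$_2$),

$$\mathbf E_q[\ell H]\le F(S(m))-\mathbf E_qH+\kappa\sqrt V. \tag{4}$$

Inequality (4) is the tangent inequality of a convex function, up to the error $\kappa\sqrt V$. This error is large only when $q$ neglects values used by $m$. A drift of rate $\mu$ toward the uniform distribution helps in exactly that situation: it contributes $-\mu(V-\nu)$ to the change in relative entropy. The combined error satisfies

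$$\kappa\sqrt V-\mu(V-\nu)\le\frac{\kappa^2}{4\mu}+\mu\nu,$$

and the best choice of $\mu$ gives $\kappa\sqrt\nu$. Canceling an importance-weighted error by such a term is an idea from the bandit literature (Agarwal et al. 2017).

### 3.2 The pairwise algorithm

Write $\mathrm{Ent}$ for Shannon entropy and $D(\cdot\|\cdot)$ for relative entropy. Fix $\varepsilon\in(0,1]$ and a temperature $t\ge0$, with $t=0$ for optimization. Set

$$c_t=1+t(1+\log N),\quad \mu=\frac{\kappa}{2\sqrt\nu},\quad \alpha=\frac{\varepsilon\mu}{40c_t^2},\quad T=\Big\lceil\frac{320c_t^2d^2\log N}{\varepsilon^2\kappa^2}\Big\rceil.$$

Start with $q$ uniform and repeat the following steps $T$ times.

1. Draw $X\sim q$ and a uniform index $I$. Obtain $X'$ from $X$ by redrawing coordinate $I$ independently from $q_I$.
2. Compute $W=1+H(X')-H(X)$.
3. For all $a$ simultaneously, add to $q_I(a)$ the quantity

$$\alpha\Big[W\big(\mathbf 1\{X_I=a\}-q_I(a)\big)+\mu\big(1-Nq_I(a)\big)+t\,q_I(a)\Big(\log\frac1{q_I(a)}-\mathrm{Ent}(q_I)\Big)\Big]. \tag{5}$$

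Let $\hat x$ be the best point evaluated, and let $\hat q$ be the proposal used in a uniformly chosen iteration.

The form of the update is classical. At $t=0$ it is a reinforcement rule (Williams 1992) whose mean motion is a selection–mutation equation (Hofbauer 1985). What is new is the global guarantee.

**Theorem 1** *Assume* (A$_1$), (A$_2$) *and $\kappa\sqrt\nu\le d$. The algorithm uses $2T$ evaluations and has the following properties.*

(i) *If $t=0$, then $\mathbf EH(\hat x)\le H_{\rm rel}+(1+\varepsilon)\kappa\sqrt\nu$.*

(ii) *If $t>0$ and $f_t\propto e^{-H/t}$ is the Boltzmann distribution, then*

$$\mathbf E\big[D(\hat q\|f_t)+D(f_t\|\hat q)\big]\le(1+\varepsilon)\kappa\sqrt\nu/t.$$

If $\kappa\sqrt\nu>d$, every point already satisfies the bound in (i). By (ii) and Marton's inequality, draws from $\hat q$ and $f_t$ can be coupled so that the expected fraction of unequal coordinates is at most $(\kappa\sqrt{N/d}/t)^{1/2}$. No mixing assumption is involved.

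### 3.3 Optimality

The next theorem applies to all randomized algorithms, with exact function values and unlimited computation.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $M=\min(p,d/N)\ge1/c$. For every algorithm using at most $e^{cM}$ evaluations, there is a problem* (1) *in Euclidean $\mathbf R^p$, satisfying* (A$_1$) *and* (A$_2$), *on which its output obeys*

$$\mathbf EH(\hat x)\ge\min_xH(x)+(1-\varepsilon)\sqrt\nu.$$

Theorems 1 and 2 give the threshold stated in Sect. 1. In that range, no metamodel or hybrid scheme with a polynomial budget improves on (5) in the worst case, even by a constant factor.

The theorems also measure the cost of hiding the features. With $N=2$ and $p\approx\log^2d$, known features permit error $O(\log d)$, whereas the black-box threshold is $\sqrt d$.

### 3.4 Learning from the best percentile

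AEMC trains on the fraction $h$ of samples with the smallest objective values. For product proposals this is the cross-entropy method. We use a floor $\eta/N$, which keeps the proposal global, as the condition $0<r<1$ does in Ren et al. (2008). Start with $q$ uniform and repeat:

1. Draw $n$ independent points from $q$. Keep the best $hn$, breaking ties uniformly at random. Let $\bar q_i$ be their empirical distribution in coordinate $i$.
2. Put $\tilde q_i=(1-\alpha)q_i+\alpha\bar q_i$, where now $\alpha=1/(8d^3)$.
3. Set $q_i(a)=\max\{\eta/N,\ \zeta_i\tilde q_i(a)\}$, choosing $\zeta_i>0$ so that the entries sum to one.

This rule uses only ranks, and needs neither convexity nor a Lipschitz bound. We replace (A$_2$) by strict quasi-convexity in the following sense.

(A$_3$) $F$ takes values in $\mathbf R\cup\{+\infty\}$, is finite on the convex hull of $S(\mathcal X)$, and has convex sublevel sets. If $F(s)<F(s')<\infty$, then $F((1-\theta)s+\theta s')<F(s')$ for $0\le\theta<1$.

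Convex functions that are finite on this hull satisfy (A$_3$), as do their strictly increasing transforms.

**Theorem 3** *There is an absolute constant $C$ with the following property. Assume* (A$_1$) *and* (A$_3$). *Let $hn$ be an integer, $1/d\le h\le1/2$, $0<\eta<1$, and*

$$d\ge C\eta^{-5}N(\kappa^2+\log d). \tag{6}$$

*For every product distribution $m^\circ$, the expected number of iterations until the percentile rule evaluates a point with*

$$H(x)\le\sup_{\|v\|\le2\eta d}F(S(m^\circ)+v)$$

*is at most $100d^4\log N$.*

The algorithm does not use the norm. The conclusion therefore holds for every norm satisfying the hypotheses.

## 4 Applications to sensor placement

Suppose that sensor $i$, in position $a$, contributes a positive semidefinite $p\times p$ matrix $A_i(a)$. Different sensors may have different candidate positions. The information matrix is $S(x)=\sum_iA_i(x_i)$.

### 4.1 E-optimality

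Here $H(x)=-\lambda_{\min}(S(x))$, and the loss of a placement is $H(x)-\min H$.

**Theorem 4** *Consider the problems with $\|A_i(a)-A_i(b)\|\le1$ in spectral norm.*

(i) *Expected loss at most $\sqrt{32\nu\log(2p)}$ is attainable with $O(d^2\log N)$ evaluations.*

(ii) *Fix $\gamma>1$. There is $c_\gamma>0$ such that the following holds for large $d$, whenever $d^{1/\gamma}\le p\le d^\gamma$ and $N\le d^{1-1/\gamma}$. Every algorithm using at most $d^\gamma$ evaluations has expected loss at least $c_\gamma\sqrt{\nu\log p}$ on some problem with diagonal matrices.*

Part (i) is Theorem 1 with $\varepsilon=1$, and is trivial if $\kappa\sqrt\nu>d$. Part (ii) is proved in Appendix C.

### 4.2 Other design criteria

Let $\psi$ be nonnegative, concave and positively homogeneous on the positive semidefinite cone. Such a function is monotone in the Loewner order. Examples include the A-, D- and E-criteria (Pukelsheim 2006).

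**Corollary 1** *Suppose that $S^\circ=S(m^\circ)$ is nonsingular and that $A_i(a)\preceq(\theta/d)S^\circ$ for all $i,a$. Let $0<\varepsilon<1$ and $d\ge C'(\theta/\varepsilon)^5N\log(pd)$, where $C'$ is an absolute constant. Run the percentile rule on $-\psi(S(x))$, with $h,n$ as in Theorem 3 and $\eta=\varepsilon/(2\theta)$. It finds a placement with $\psi(S(x))\ge(1-\varepsilon)\psi(S^\circ)$ in at most $100d^4\log N$ expected iterations.*

*Proof* Averaging under $m^\circ$ and summing over $i$ shows that $\theta\ge1$, so $\eta<1$. Take $F=-\psi$ on the cone and $+\infty$ elsewhere. Use the norm

$$\|v\|=(d/\theta)\,\|(S^\circ)^{-1/2}v(S^\circ)^{-1/2}\|_{\rm op}.$$

Then (A$_1$) and (A$_3$) hold, and (2) holds with $\kappa^2=8\log(2p)$. If $\|v\|\le2\eta d$, then $S^\circ+v\succeq(1-\varepsilon)S^\circ$. Apply Theorem 3. □

One may take $m^\circ$ to be an optimal fractional design. The hypothesis then says that no single sensor dominates it. Some restriction is to be expected, since general A- and E-design under partition constraints is hard to approximate even with known matrices (Bansal and Xu 2026).

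### 4.3 Comparison with evolutionary Monte Carlo

Divide $d=pb$ sensors into $p$ blocks of size $b$, where $b$ is a multiple of four. A sensor in block $j$ either measures parameter $j$ or measures nothing, so $A_i(1)=e_je_j^{\mathsf T}$ and $A_i(0)=0$. If $y_j(x)$ counts the ones in block $j$, then

$$H(x)=-\min_jy_j(x),\qquad \min H=-b.$$

Let $\mathcal A=\{x:\min_jy_j(x)\le3b/4\}$ be the set of placements with efficiency at most $3/4$.

Consider EMC with $n$ members and the following moves. A mutation either redraws a set of coordinates uniformly or flips a set of at most $p/2$ coordinates. A crossover swaps a set of coordinates between two members. An exchange swaps two whole members. Move types and coordinate sets are chosen independently of the population, while the selection of members may depend on it. Each move is Metropolis–Hastings reversible for $\prod_lf_{t_l}$.

**Theorem 5** (i) *For any temperatures $t_1,\dots,t_n>0$, start the members independently from $f_{t_l}(\cdot\mid\mathcal A)$. The probability of evaluating a point outside $\mathcal A$ within $T$ moves is at most $3Tn^2(7/9)^p$.*

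(ii) *Suppose that there is no crossover, and that each mutation redraws one uniformly chosen coordinate and is accepted whenever $H$ does not increase. From the uniform initial distribution, the same probability is at most $n(T+1)3^{-p}$, even if the temperatures are changed adaptively.*

Theorem 1 applies to this problem with Euclidean features $\phi_i(1)=e_j$. It gives expected efficiency at least $1-2p/\sqrt d$ after $O(d^2)$ evaluations. For $p\approx d^{0.4}$, learning is therefore asymptotically optimal, while the samplers in Theorem 5 need $\exp(\Omega(d^{0.4}))$ moves to exceed efficiency $3/4$.

## 5 Conclusions

For Lipschitz convex functions of hidden additive Euclidean features, a learned product proposal attains the asymptotically best worst-case accuracy available on a polynomial budget, provided that $\min(p,d/N)$ grows faster than $\log d$. Keeping the proposal global has a quantitative role here: a drift toward uniformity of rate $1/(2\sqrt\nu)$ compensates for the lack of smoothness and yields the optimal constant.

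The results have limits. They say nothing useful at the sizes in the assembly example of Ren et al. (2008), where $N$ greatly exceeds $d$. The lower bounds let features depend on the sensor, so identical sensors may admit smaller errors. We do not know whether the percentile rule can reach the $\sqrt\nu$ scale, or whether Theorem 5(i) extends to the uniform initial distribution.

## Appendix

Appendix A lists the published inequalities that we use. Appendix B treats the pairwise algorithm, Appendix C the query lower bounds, Appendix D the percentile rule, and Appendix E the comparison with EMC.

## Appendix A: Published results

(P$_1$) For symmetric $p\times p$ matrices $A_i$ and independent uniform signs $\sigma_i$, we have $\mathbf E\|\sum\sigma_iA_i\|\le(2\log(2p)\|\sum A_i^2\|)^{1/2}$ (Tropp 2015, Theorem 4.1.1). Symmetrization costs a factor two and gives (2) with $\kappa^2=8\log(2p)$.

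(P$_2$) If the $Z_i$ are independent and centered in a normed space, with $\|Z_i\|\le B$ and $\sum\mathbf E\|Z_i\|^2\le v$, then for $y>0$,

$$\mathbf P\Big(\Big\|\sum Z_i\Big\|\ge\mathbf E\Big\|\sum Z_i\Big\|+y\Big)\le\exp\Big(-\frac{y^2}{2v+4By/3}\Big).$$

This is Freedman's (1975) inequality for the Doob martingale of the norm. Its increments are bounded by $2B$ and have conditional variances at most $\mathbf E\|Z_i\|^2$ (Ledoux and Talagrand 1991, Lemma 6.16).

(P$_3$) Let $q$ be a product distribution, $X\sim q$, and let $X^{(i)}$ be $X$ with coordinate $i$ redrawn. The Efron–Stein inequality is $\mathrm{Var}\,g(X)\le\frac12\sum_i\mathbf E(g(X)-g(X^{(i)}))^2$. Marton's inequality says that any distribution $f$ can be coupled with $q$ at expected Hamming distance at most $\sqrt{dD(f\|q)/2}$. See Boucheron et al. (2013).

(P$_4$) A convex function of a hypergeometric variable has no larger mean than the same function of the corresponding binomial variable (Hoeffding 1963, Theorem 4). Also, if $\mathbf Ee^{\theta Y}\le\exp(v(e^\theta-1))$ for all $\theta>0$, then Chernoff's bound gives $\mathbf P(Y\ge(1+\delta)v)\le e^{-\delta^2v/3}$ for $0<\delta\le1$.

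## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1* Put $\bar\phi_i=\mathbf E_{q_i}\phi_i$. We have $Z_i=\sum_am_i(a)Z_i^a$, where

$$Z_i^a=\phi_i(x_i)-\phi_i(a)+\frac{\mathbf 1\{x_i=a\}}{q_i(a)}\big(\phi_i(a)-\bar\phi_i\big).$$

Each $Z_i^a$ is centered and depends only on $x_i$. By (A$_1$), $\|\phi_i(a)-\bar\phi_i\|\le1-q_i(a)$. Thus $\|Z_i^a\|$ is at most $1$ when $x_i\ne a$, and at most $(1-q_i(a))/q_i(a)$ when $x_i=a$. Hence

$$\mathbf E\|Z_i^a\|^2\le1-q_i(a)+\frac{(1-q_i(a))^2}{q_i(a)}=\frac1{q_i(a)}-1.$$

Convexity of the norm and its square gives the stated bounds on $Z_i$.

Let $g$ be a subgradient of $u$ at $S(x)$. Then $\mathbf E_iU-U\ge\langle g,\bar\phi_i-\phi_i(x_i)\rangle$. Multiply by $w_i\ge0$ and sum to obtain

$$\sum_iw_i(\mathbf E_iU-U)\ge\langle g,S(x)-S(m)-Z\rangle\ge U-u(S(m)+Z).$$

This is (3).

The function $\mathbf E_iU$ does not depend on $x_i$, and $\mathbf E_qw_i=1$. Therefore

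$$\mathbf E_q\sum_iw_i(\mathbf E_iU-U)=-\mathbf E_q[\ell U]. \tag{7}$$

This identity holds for every function $U$ on $\mathcal X$. Taking $u=F$ in (3), and using $\mathbf E\|Z\|\le\kappa\sqrt V$, proves (4). □

*Proof of Theorem 1* The assumptions give $0\le W\le2$ and

$$\mu N=\frac{N\kappa\sqrt\nu}{2\nu}\le\frac{N}{2(N-1)}\le1.$$

The increments (5) sum to zero over $a$, and each updated entry is at least $(1-3c_t\alpha)q_I(a)+\alpha\mu$. By induction, every $q_i$ remains a probability vector with entries at least $\mu/(3c_t)$.

Condition on the past and on $I=i$. Abbreviate $q_a=q_i(a)$, and write the updated entry as $q_a(1+z_a)$. Then $z_a\ge-3c_t\alpha\ge-1/2$. The point $X'$ has law $q$ and is independent of $X_i$, so

$$\frac{\mathbf Ez_a}{\alpha}=\mathbf E_qH-\mathbf E_q[H\mid X_i=a]+\mu\Big(\frac1{q_a}-N\Big)+t\Big(\log\frac1{q_a}-\mathrm{Ent}(q_i)\Big).$$

The three terms of $z_a/\alpha$ arising from (5) have second moments at most

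$$\frac4{q_a},\qquad\frac{3c_t}{2q_a},\qquad\frac{c_t^2}{q_a}.$$

For the second we used $\mu/q_a\le3c_t$, $\mu\le1/2$ and $\mu N\le1$. For the third we used $\log^2y\le y$ for $y\ge1$. Consequently

$$\mathbf Ez_a^2\le\frac{20c_t^2\alpha^2}{q_a}=\frac{\alpha\varepsilon\mu}{2q_a}.$$

Fix a product distribution $m$ and put $\Psi=D(m\|q)$. Use $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, and average over $I$. The conditional mean change of $\Psi$ satisfies

$$\frac d\alpha\mathbf E\Delta\Psi\le\mathbf E_q[\ell H]-\mu(V-\nu)-t\big(\Psi+\mathrm{Ent}(m)-\mathrm{Ent}(q)\big)+\frac{\varepsilon\mu}2(V+d).$$

Define

$$\Gamma(q)=\mathbf E_qH-F(S(m))+t\big(\Psi+\mathrm{Ent}(m)-\mathrm{Ent}(q)\big).$$

By (4) and $d\le\nu$,

$$\begin{aligned}\frac d\alpha\mathbf E\Delta\Psi+\Gamma(q)&\le\kappa\sqrt V-(1-\varepsilon/2)\mu V+(1+\varepsilon/2)\mu\nu\\&\le\frac{\kappa\sqrt\nu}2\Big(\frac1{1-\varepsilon/2}+1+\frac\varepsilon2\Big)\le\Big(1+\frac{3\varepsilon}4\Big)\kappa\sqrt\nu.\end{aligned}$$

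Initially $\Psi\le d\log N$, and always $\Psi\ge0$. Summing over the $T$ iterations gives

$$\mathbf E\Gamma(\hat q)\le\Big(1+\frac{3\varepsilon}4\Big)\kappa\sqrt\nu+\frac{d^2\log N}{\alpha T}\le(1+\varepsilon)\kappa\sqrt\nu. \tag{8}$$

For (i), choose $m$ to minimize the relaxation. The best evaluated value is at most the average of the values $H(X)$, so (8) gives the claim.

For (ii), let $m$ be the product of the marginals of $f_t$. Jensen's inequality gives $F(S(m))\le\mathbf E_{f_t}H$. Moreover,

$$\begin{aligned}D(f_t\|q)&=\Psi+\mathrm{Ent}(m)-\mathrm{Ent}(f_t),\\ tD(q\|f_t)&=\mathbf E_qH-\mathbf E_{f_t}H+t\big(\mathrm{Ent}(f_t)-\mathrm{Ent}(q)\big).\end{aligned}$$

Thus $t[D(q\|f_t)+D(f_t\|q)]\le\Gamma(q)$, and (8) applies. □

## Appendix C: Proofs of the query lower bounds

We hide a planted solution behind a fixed function, a technique familiar from submodular optimization (e.g., Svitkina and Fleischer 2011).

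Choose distinct coordinates $i_1,\dots,i_k$ uniformly at random, and independent uniform nonzero labels $a_1,\dots,a_k$. A point $x$ *hits* the planted pair $(i_j,a_j)$ if $x_{i_j}=a_j$. Let $Y(x)$ be its number of hits and $|x|$ its number of nonzero coordinates. Let $x^*$ hit all the pairs and vanish elsewhere.

**Lemma 2** *Let $0<\delta\le1$ and $kK/\nu\le r/(1+\delta)$. Suppose that, for every planting, $H(x)$ equals a fixed function $H_0(x)$ whenever $|x|\ge K$ or $Y(x)\le r$. Then the output of any algorithm using at most $T$ evaluations satisfies $H(\hat x)=H_0(\hat x)$ with probability at least $1-(T+1)e^{-\delta^2r/6}$.*

*Proof* Fix $x$ with $|x|<K$. The number of planted coordinates at which $x$ is nonzero is hypergeometric. Each of them is a hit independently with probability $1/(N-1)$. By (P$_4$),

$$\mathbf Ee^{\theta Y(x)}\le\Big(1+\frac{|x|}\nu(e^\theta-1)\Big)^k\le\exp\Big(\frac{r(e^\theta-1)}{1+\delta}\Big),$$

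and hence $\mathbf P(Y(x)>r)\le e^{-\delta^2r/6}$.

Fix the algorithm's random seed and answer its queries by $H_0$. Its queries and output are at most $T+1$ points independent of the planting. Unless $H$ differs from $H_0$ at one of them, the actual run is identical. A union bound finishes the proof. □

*Proof of Theorem 2* Put $\delta=\varepsilon/16$ and

$$r=\lfloor\delta^5M\rfloor,\quad P=\lceil r/\delta\rceil,\quad b=\Big\lfloor\frac{\sqrt{r\nu}}{(1+\delta)P}\Big\rfloor,\quad k=Pb,\quad K=(1+\delta)k.$$

For $M$ sufficiently large in terms of $\delta$, we have $r\ge\delta^{-4}$ and $P+2\le p$. Also $k\le\sqrt{r\nu}\le d$ and $kK/\nu\le r/(1+\delta)$. The number rounded down in the definition of $b$ is at least $\delta\sqrt{\nu/r}/4\ge1/\delta$. Therefore $k\ge(1-\delta)^2\sqrt{r\nu}$.

Split the planted pairs into $P$ blocks of size $b$, and let $Y_l(x)$ count the hits in block $l$. Put $\sigma=\sqrt{1-2\delta^2}$. In $\mathbf R\times\mathbf R\times\mathbf R^P$, define

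$$\phi_i(a)=\begin{cases}(0,0,0),&a=0,\\(\delta,\delta,\sigma e_l),&(i,a)\text{ is planted in block }l,\\(\delta,0,0),&\text{otherwise}.\end{cases}$$

These features satisfy (A$_1$). With $\beta=(\delta^{-2}+r/\sigma^2)^{-1/2}$, let

$$F(u,v,s)=\max\Big\{u-\delta K,\ \max_{J\subset\{1,\dots,P\},\,|J|=r}\beta\Big(\frac1\sigma\sum_{l\in J}s_l-\frac v\delta\Big)\Big\}.$$

Every affine piece has a gradient of norm one, so (A$_2$) holds. The objective is

$$H(x)=\max\Big\{\delta(|x|-K),\ -\beta\min_{|J|=r}\sum_{l\notin J}Y_l(x)\Big\}.$$

The second entry is nonpositive and vanishes when $Y(x)\le r$. Thus Lemma 2 applies with $H_0(x)=\delta(|x|-K)_+\ge0$.

Since $r\ge\delta^{-4}$, we have $\beta\le\delta^2$ and $\beta\sqrt r\ge(1+4\delta^2)^{-1/2}\ge1-\delta$. It follows that

$$H(x^*)=\max\{-\delta^2k,\ -\beta(P-r)b\}\le-(1-\delta)\beta k\le-(1-\delta)^4\sqrt\nu.$$

For sufficiently small $c$, the failure probability in Lemma 2 is at most $\delta$ whenever $M\ge1/c$ and $T\le e^{cM}$. The expected error, averaged over the planting, is then at least $(1-\delta)^5\sqrt\nu\ge(1-\varepsilon)\sqrt\nu$. Some fixed planting has at least this expected error. □

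*Proof of Theorem 4(ii)* Put

$$s=\Big\lfloor\frac{\log d}{4\gamma}\Big\rfloor,\quad g=\lceil50\gamma^2\rceil,\quad r=gs,\quad b=\Big\lfloor\frac{\sqrt{\nu/r}}4\Big\rfloor,\quad k=2rb,\quad K=2k.$$

Then $kK/\nu\le r/2$, and $K\le\sqrt{r\nu}\le d$ for large $d$. Split the planted pairs into $g$ groups, each consisting of $2s$ cells of size $b$.

Give the diagonal matrix $A_i(a)$ a first entry $\mathbf 1\{a=0\}$. For each set $J$ of $s$ cells from a single group, give it a further entry

$$1-K/d+\mathbf 1\{(i,a)\text{ is planted in a cell of }J\}.$$

There are at most $1+g4^s\le p$ entries for large $d$. Repeat the first to reach dimension $p$. The matrices are positive semidefinite and satisfy the norm condition.

Writing $Y_J$ for the number of hits in $J$, we have

$$H(x)=K-d+\max\big\{|x|-K,\ -\min_JY_J(x)\big\}.$$

If $Y(x)\le r$, some group has at most $s$ hits, and hence at least $s$ cells without a hit. So Lemma 2 applies with $\delta=1$ and $H_0(x)=K-d+(|x|-K)_+$. Its failure probability is at most $(d^\gamma+1)e^{-r/6}=o(1)$.

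Finally, $H(x^*)=K-d-sb$. The expected loss, averaged over the planting, is at least $(1-o(1))sb\ge c_\gamma\sqrt{\nu\log p}$. □

## Appendix D: Proof of Theorem 3

Call the supremum in the theorem $H^\circ$. We may assume that it is finite. Put $R=\eta d$ and

$$m_i(a)=(1-\eta)m_i^\circ(a)+\eta/N.$$

By (A$_1$), $\|S(m)-S(m^\circ)\|\le R$. Hence $F\le H^\circ$ on the ball of radius $R$ about $S(m)$. We first show that selection at any higher level favors $m$.

**Lemma 3** *Under the hypotheses of Theorem 3, let $q$ have all entries at least $\eta/N$, and let $H^\circ<c<\infty$. Let $X\sim q$, and let $\xi$ be a $\{0,1\}$-valued random variable equal to $1$ when $H(X)<c$ and to $0$ when $H(X)>c$. With $\beta=\mathbf E\xi$,*

$$\mathbf E[\xi\ell]\ge\beta(1-\beta)-d^{-2}.$$

*Proof* Let $G$ be the gauge of the convex set $\{F\le c\}-S(m)$, and put

$$u(s)=R\big(G(s-S(m))-1\big),\qquad U=u\circ S.$$

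The set contains the ball of radius $R$ about zero. Thus $u$ is convex and 1-Lipschitz, and $u(S(m))=-R$. If $U>0$, then $\xi=0$. If $U<0$, then $S(X)=(1-\theta)S(m)+\theta s'$ for some $0\le\theta<1$ and some $s'$ with $F(s')\le c$. Since $F(S(m))<c$, (A$_3$) gives $\xi=1$.

We smooth the indicator. Put $L=8/\eta$, $\rho(y)=(1+e^{y/L})^{-1}$ and $\omega=-\rho'=\rho(1-\rho)/L$. From $|\omega'|\le\omega/L$ we obtain

$$|\rho(y)-\rho(y+z)-z\,\omega(y)|\le\omega(y)/L\qquad(|z|\le1). \tag{9}$$

We also have, including when $U=0$,

$$|\xi-\rho(U)|\le\min\{1/2,\ 2L\omega(U)\}. \tag{10}$$

Changing one coordinate changes $U$ by at most one. Apply (7) to $\rho(U)$, then use (9), (3) and $\sum_iw_i=d+\ell$. This gives

$$\mathbf E[\rho(U)\ell]\ge\mathbf E\big[\omega(U)\{U+R-\|Z\|-(d+\ell)/L\}\big].$$

Since $d/L=R/8$, (10) yields

$$\mathbf E[\xi\ell]\ge\mathbf E\big[\omega(U)\{7R/8-|U|-\|Z\|-3L|\ell|\}\big]. \tag{11}$$

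We claim that each $Y\in\{|U|,\|Z\|,3L|\ell|\}$ satisfies

$$\mathbf E\big[\omega(U)Y\,\mathbf 1\{Y>R/8\}\big]\le d^{-2}/3.$$

For $Y=|U|$, this follows from (6) and the bound $|y|\omega(y)\le e^{-|y|/(2L)}\le e^{-\eta^2d/128}$, valid for $|y|>R/8$.

Both $Z$ and $\ell$ satisfy (P$_2$) with $B=N/\eta$ and $v=dN/\eta$. Their mean norms are at most $\kappa\sqrt v$. For large $C$, (6) makes this at most half of the smaller of the two thresholds, which is $R/(24L)=\eta^2d/192$. The two tail probabilities are therefore at most $\exp(-c_0\eta^5d/N)\le d^{-10}$, with $c_0>0$ absolute. Also $B,L\le d$, so in these two cases $\omega(U)Y\le3d^3$. This proves the claim.

Substituting in (11),

$$\mathbf E[\xi\ell]\ge(R/2)\,\mathbf E\omega(U)-d^{-2}. \tag{12}$$

It remains to bound $\mathbf E\omega(U)$ from below. By (9), the Efron–Stein inequality and $\omega\le1/(4L)$,

$$\mathrm{Var}\,\rho(U)\le2d\,\mathbf E\omega(U)^2\le(R/16)\,\mathbf E\omega(U).$$

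By (10), $\mathbf E(\xi-\rho(U))^2\le L\,\mathbf E\omega(U)$. Condition (6) gives $L\le R/8$, so

$$\beta(1-\beta)=\mathrm{Var}\,\xi\le(R/8+2L)\,\mathbf E\omega(U)\le(R/2)\,\mathbf E\omega(U).$$

Together with (12), this proves the lemma. □

*Proof of Theorem 3* Call a point good if $H(x)\le H^\circ$. Condition on the past, and let $\chi$ be the probability that the next iteration contains a good point. Break ties by independent uniform marks, and let $\xi$ indicate that the first sample is kept.

Given the other $n-1$ marked samples, the first is kept exactly when it precedes the $(hn)$-th best of them. The conditional probability $\beta$ of this event is distributed as the $(hn)$-th order statistic of $n-1$ uniform variables. Thus

$$\mathbf E\beta(1-\beta)=h(1-h)\frac n{n+1}\ge\frac h3.$$

If none of the other samples is good, Lemma 3 applies conditionally. Otherwise the conditional mean of $\xi\ell$ is at least $-\mathbf E|\ell|\ge-2d\ge\beta(1-\beta)-3d$. By symmetry of the samples and $h\ge1/d$,

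$$\mathbf E\sum_{i,a}m_i(a)\Big(\frac{\bar q_i(a)}{q_i(a)}-1\Big)=\frac{\mathbf E[\xi\ell]}h\ge\frac13-\frac1d-3d^2\chi\ge\frac14-3d^2\chi.$$

Put $\Psi=D(m\|q)$. Step 2 changes each entry by a relative amount at most $\alpha N/\eta\le\alpha d$. Using $-\log(1+z)\le-z+z^2$, its mean effect on $\Psi$ is at most

$$-\alpha/4+3\alpha d^2\chi+\alpha^2d^3=-\alpha/8+3\alpha d^2\chi.$$

Step 3 cannot increase $\Psi$. Indeed, if $q_i^+$ is its output, then $\log(q_i^+(a)/\tilde q_i(a))\ge\log\zeta_i$, with equality unless $q_i^+(a)=\eta/N\le m_i(a)$. Therefore

$$\sum_am_i(a)\log\frac{q_i^+(a)}{\tilde q_i(a)}\ge D(q_i^+\|\tilde q_i)\ge0.$$

Let $\tau$ be the first iteration containing a good point, and sum the drift bound up to $\min(\tau,k)$. The expected sum of the terms $\chi$ is $\mathbf P(\tau\le k)\le1$. Hence

$$(\alpha/8)\,\mathbf E\min(\tau,k)\le d\log N+3\alpha d^2.$$

Letting $k\to\infty$ gives $\mathbf E\tau\le64d^4\log N+24d^2\le100d^4\log N$. □

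## Appendix E: Proof of Theorem 5

*Proof* Put $k=3b/4$. For $0\le r\le k$, let $\pi_r$ be uniform on the strings in $\{0,1\}^b$ with at least $r$ ones. Since $\binom b{l+1}\le\frac13\binom bl$ for $l\ge k$, a string from $\pi_r$ has more than $k$ ones with probability at most $1/3$.

(i) We have

$$e^{\min(k,y_1,\dots,y_p)/t}=1+\sum_{r=1}^k\big(e^{r/t}-e^{(r-1)/t}\big)\prod_{j=1}^p\mathbf 1\{y_j\ge r\}.$$

The distribution proportional to the left side is thus a mixture of the measures $\pi_r^{\otimes p}$. It gives $\mathcal A$ probability at least $2/3$, and conditioning it on $\mathcal A$ yields $f_t(\cdot\mid\mathcal A)$. So $f_t(\cdot\mid\mathcal A)$ is at most $3/2$ times such a mixture.

Fix a crossover set and take independent parents from $\pi_r^{\otimes p}$ and $\pi_{r'}^{\otimes p}$. In a given block, both parents have at most $k$ ones with probability at least $4/9$. Condition on such counts, and add ones at random until each parent has exactly $k$. This can only increase the offspring counts. After the additions, the two offspring counts are exchangeable and sum to $2k$, so each exceeds $k$ with probability at most $1/2$.

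A specified offspring therefore has more than $k$ ones in this block with probability at most $7/9$. The blocks are independent, so it lies outside $\mathcal A$ with probability at most $(7/9)^p$.

A redrawing mutation is a crossover with a fresh point from $\pi_0^{\otimes p}$, and obeys the same bound. A flipping mutation leaves at least $p/2$ blocks untouched, which gives the bound $3^{-p/2}\le(7/9)^p$.

Now modify EMC by rejecting every proposal outside $\mathcal A^n$. By reversibility, the initial distribution is stationary for each modified move. A union bound over the ordered pairs of members covers every selection rule. Thus each move proposes a point outside $\mathcal A$ with probability at most $(3/2)^2n^2(7/9)^p$. The two chains agree until the first such proposal, and summing over the moves proves (i).

(ii) Follow one member through the exchanges, and count time by its own mutations. A mutation chooses a uniform block and an independent uniform $\zeta\in[0,1]$. If the block has count $y$, it proposes an increase when $\zeta<(b-y)/(2b)$ and a decrease when $\zeta>1-y/(2b)$.

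Drive auxiliary counts $\tilde y_j$ by the same choices, accepting every move except a decrease from $k$. The block counts of $\pi_k^{\otimes p}$ are stationary for this process. Start it in stationarity, coupled so that $\tilde y_j\ge y_j$ for all $j$.

This order persists up to and including the member's first exit from $\mathcal A$. The two counts never move in opposite directions, so unequal counts cannot cross. Equal counts receive the same proposal. If the auxiliary count then decreases, both counts exceeded $k$, so the member's decrease leaves $H$ unchanged and is accepted too.

A proposal that leaves $\mathcal A$ lowers $H$ and is accepted, and at that time every $\tilde y_j$ exceeds $k$. At any fixed time this has probability at most $3^{-p}$. Summing over the $n$ members and $T+1$ times proves (ii). □
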